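# Combining Evidence Without Lifting It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choe and Ramdas combine e-processes from different filtrations by lifting them to a common fine filtration, at the cost of a logarithmic factor. We ask how much of this cost remains when the output may be an e-process in *any* filtration.

First, we construct a rule that loses only a path-dependent constant factor against the final leader whenever the lead changes finitely often. Its output is valid at stopping times that use the output and the information common to all inputs, though not at all data-dependent stopping times.

Second, ties bring the logarithm back. Suppose that the logarithms of two inputs form a random walk with finite variances and equal positive drifts, and that the steps of the finer input are not a function of those of the coarser. Consider rules that are valid for arbitrary input e-processes, allowing memory and randomization. Such a rule can eventually retain a nonincreasing fraction $c_t$ of the larger input if and only if $\sum_t c_t<\infty$.

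Third, for inputs with unrelated filtrations, a strictly increasing function of their current values is a valid rule exactly when an adjust-then-combine rule dominates it.

## 1 Introduction

Does combining evidence across filtrations have to cost as much as lifting it? Choe and Ramdas (2026) solve the first problem by solving the second: they move every input to a fine filtration with an adjuster, and then average. Their necessity theorem concerns increasing functions of the running maximum of one process. In their closing discussion, they raise the possibilities of using other kinds of functions and of combining in a coarser filtration. We allow both at once.

### 1.1 Background: E-processes, adjusters and lifting

Time is discrete and filtrations are trivial at time $0$. All evidence processes are finite, nonnegative and equal to $1$ at time $0$. Formulas defining them refer to $t\ge1$. We write $R_t^*=\max_{0\le s\le t}R_s$.

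An adapted process $\mathfrak e$ is an *e-process* for a null $\mathcal P$ in a filtration $\mathbb G$ if
$$\mathbb E_P[\mathfrak e_\tau\mathbf 1(\tau<\infty)]\le1\quad\text{for all }P\in\mathcal P\text{ and all }\mathbb G\text{-stopping times }\tau .$$
Equivalent definitions are given by Ramdas et al. (2020, Lemma 6). An e-process in any filtration is also one in the filtration that it generates. Validity in its *own* filtration is therefore the least that we can ask of a combined process.

An *adjuster* is an increasing function $\mathsf A:[1,\infty)\to[0,\infty)$ with $\int_1^\infty \mathsf A(x)x^{-2}dx\le1$ (Dawid et al., 2011; Shafer et al., 2011). An example is $\mathsf A_{\rm mix}(x)=(x-1-\log x)/\log^2x$. We use the following result.

> **E-lifting** (Choe and Ramdas, 2026, Theorem 2). If $\mathfrak e$ is an e-process for $\mathcal P$ in $\mathbb G$ and $\mathsf A$ is an adjuster, then $\mathsf A(\mathfrak e_t^*)$ is an e-process for $\mathcal P$ in every $\mathbb F\supseteq\mathbb G$.

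Averaging after lifting is called *adjust-then-combine*.

### 1.2 A motivating example from randomness testing

**Example 1.** To test whether a binary sequence is IID, Choe and Ramdas combine a conformal test martingale $X$ with a universal inference e-process $Y$. The first is valid in a coarse filtration $\mathbb G$ and the second in the data filtration $\mathbb F$. Suppose that $X$ climbs to $10^4$ while $Y$ stays negligible. The simple mean reports $5000$, but it has no optional stopping guarantee. Adjust-then-combine with $\mathsf A_{\rm mix}$ reports about $59$.

Our rule can report more than $4000$, provided that $X$ has led since reporting began. Its output is an e-process in a filtration between $\mathbb G$ and $\mathbb F$. The analyst may thus use any stopping rule based on the conformal p-values and the reported evidence.

This gain depends on having a lasting leader. Table 1 shows what happens when both inputs have random-walk logarithms.

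| The output must be valid in | $Y$ grows faster | $X$ grows faster | Equal growth rates |
|---|---|---|---|
| the joint filtration | $O(1)$ | $\log t$ | $\log t$ |
| some filtration | $O(1)$ | $O(1)$ | $\log t$ |

*Table 1. The best attainable loss $\log((X_t\vee Y_t)/E_t)$ of an output $E$, under the assumptions of Theorem 2. The $O(1)$ bounds hold almost surely, with path-dependent constants. An entry $\log t$ means that the smallest attainable limit superior of the loss divided by $\log t$ is $1$.*

### 1.3 Related work on combining e-values and e-processes

At a fixed sample size, weighted averaging is the only admissible way to merge arbitrarily dependent e-values (Vovk and Wang, 2021; Wang, 2025). Theorem 3 is a sequential counterpart. Its duality step follows Vovk, Wang and Wang (2022) and Wang (2025).

Tavyrikov, Goeman and de Heide (2026) compare separately and jointly valid e-processes when merging their p-values. They show that separate validity leaves the dependence between the maxima essentially unrestricted. Our proof of Theorem 3 uses a synchronized version of their construction.

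Chugg, Ghosh and Ramdas (2026) show that some nondecreasing e-processes do not arise from adjusters. Corenflos (2026) studies the price of anytime validity relative to log-optimal e-values. We know of no earlier lower bound for combining e-processes that leaves the output's filtration free.

Charging for changes of leader is familiar from expert tracking (Herbster and Warmuth, 1998). Summing over possible transcripts is familiar from adaptive data analysis (Dwork et al., 2015). Our construction applies these ideas to stopping times, and our lower bounds borrow random coding and the one-time pad.

**Paper outline.** Section 2 gives the construction and Section 3 gives the lower bounds. Section 4 characterizes adjust-then-combine, and Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2 Combining by following the leader

For $k=1,\dots,K$, let $\mathfrak e^k$ be an e-process for $\mathcal P$ in $\mathbb G^k$, where $\mathbb H\subseteq\mathbb G^k\subseteq\mathbb F$. The common filtration $\mathbb H$ may be trivial. Put $a_t^k=\mathsf A((\mathfrak e^k)_t^*)$ for an adjuster $\mathsf A$. If $\mathbb G^k=\mathbb F$, we may instead put $a^k=\mathfrak e^k$. Adjust-then-combine reports $K^{-1}\sum_ka_t^k$.

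Fix a reporting threshold $L\ge0$ and numbers $\beta,\gamma>0$ with $\varepsilon:=(1-\beta-\gamma)/2>0$. Write $\lceil x\rceil_\varepsilon$ for $x$ rounded up to a multiple of $\varepsilon$. Let $q$ be a strictly positive probability mass function on the countable set of nonempty finite words over $\{0,\varepsilon,2\varepsilon,\dots\}$.

Reporting begins at $\sigma=\inf\{t\ge1:\max_ka_t^k\ge L\}$. The *leader* $k_t$ is the smallest index maximizing $a_t^k$. A *lead change* is a time $t>\sigma$ with $k_t\ne k_{t-1}$. Set $E_t=0$ for $1\le t<\sigma$, and for $t\ge\sigma$ set
$$
E_t=\left\lceil\frac{w_t\,\mathfrak e_t^{k_t}+\beta\,a_t^{k_t}}{K}\right\rceil_\varepsilon,\qquad
w_t=\begin{cases}\gamma&\text{if there is no lead change up to }t,\\ \varepsilon\,q(E_1,\dots,E_{s-1})&\text{if the latest one is at }s\le t.\end{cases}\tag{1}
$$

**Theorem 1 (Combining without lifting).** *The process $E$ is an e-process for $\mathcal P$ in the filtration generated by $\mathbb H$ and $E$. For $t\ge\sigma$, it satisfies the following.*

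*(a) On every path, $E_t\ge(\beta/K)\max_ka_t^k$.*

*(b) Before the first lead change, $E_t\ge(\gamma/K)\,\mathfrak e_t^{k_t}$.*

*(c) If there are finitely many lead changes and the final leader is $k$, then $E_t\ge c\,\mathfrak e_t^k$ for all large $t$, where $c>0$ depends on the path.*

By (a), the rule stays within a fixed factor of adjust-then-combine once reporting begins. By (b), the first leader can receive almost its full weight in the simple mean. Example 1 uses $\mathbb H=\mathbb G$, $\gamma=0.8$ and $\beta=0.1$.

The idea of the proof is that the output depends on only one input between lead changes. Given the earlier output, a stopping rule for $E$ is then a stopping rule for that input. The weights pay once for each possible earlier output.

## 3 Lower bounds for arbitrary combination rules

### 3.1 Combiners

In this section, we consider two inputs in nested filtrations. Let $\mathcal N$ be the set of all laws of a pair $(X,Y)$ under which $X$ is an e-process in its own filtration and $Y$ is an e-process in the joint filtration.

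A *rule* produces $E_t=\Phi_t(X_1,Y_1,\dots,X_t,Y_t,U)$, where $\Phi_t$ is Borel and $U$ is an independent random seed.

- The rule is a *combiner* if $E$ is an e-process for $\mathcal N$ in its own filtration.
- It is a *lifting combiner* if $E$ is an e-process for $\mathcal N$ in the filtration generated by $(X,Y,E)$.

A combiner may round its output, add noise and keep its seed secret. Lower bounds for combiners also apply to rules that must handle non-nested filtrations.

### 3.2 The cost of a tie

We evaluate rules under an alternative $Q$ for which
$$X_t=\exp(\xi_1+\dots+\xi_t),\qquad Y_t=\exp(\eta_1+\dots+\eta_t).$$
Here the pairs $(\xi_j,\eta_j)$ are IID with finite variances. Write $\mu=\mathbb E_Q\xi_1$, $\nu=\mathbb E_Q\eta_1$ and $M_t=X_t\vee Y_t$. Probabilities under $Q$ include the seed.

**Theorem 2 (When the logarithm is necessary).** *Suppose that $\mu>0$ and that $\eta_1$ is not almost surely a function of $\xi_1$. Let $(c_t)$ be a positive nonincreasing sequence.*

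*(a) If $\mu\ne\nu$, rule (1) with $\mathsf A_{\rm mix}$ is a combiner with $\liminf_tE_t/M_t>0$, $Q$-almost surely.*

*(b) If $\mu=\nu$ and $\sum_tc_t=\infty$, every combiner satisfies*
$$\liminf_{t\to\infty}\frac{E_t}{c_tM_t}=0\qquad Q\text{-almost surely.}\tag{2}$$

*(c) If $\mu>\nu$ and $\sum_tc_t=\infty$, every lifting combiner satisfies (2).*

*(d) If $\sum_tc_t<\infty$, some lifting combiner has $E_t\ge c_tM_t$ for all large $t$, on every path.*

Parts (a) and (c) separate combining from lifting. Part (b) is the main lower bound, and it holds even for a rule designed with knowledge of $Q$. Since $\log M_t\sim\mu t$ in a tie, its critical rate $1/t$ is the logarithmic cost of an adjuster. Taking $c_t=1/t$ and $c_t=1/(t\log^2(t+1))$ gives the logarithmic entries of Table 1. The first column is attained by $E=Y$.

The proof of (b) has three steps.

1. A rule that keeps up with $M$ must disclose the approximate value of $Y$ while $Y$ leads.
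2. Three such values at times of order $t$ carry nearly $\frac32\log t$ nats beyond the information in $X$. This is enough to name a later time.
3. We construct a null under which $X$ peaks at the named time, although $X$ alone gives no warning of the peak.

The assumption on $\eta_1$ cannot be dropped. If $\eta_1=\psi(\xi_1)$, report $(X_t+Y_t)/2$ while the observed steps obey this relation, and zero afterwards. While the relation holds, every joint stopping rule agrees with a stopping rule for $X$. This is therefore a lifting combiner, and under $Q$ it loses at most a factor of two.

### 3.3 Why the constant depends on the path

After a lead change, rule (1) divides a fixed budget among the possible output histories. Every deterministic combiner is subject to such a budget.

**Proposition 1 (A Kraft inequality).** *Fix a deterministic combiner and a nondecreasing unbounded path $x$. Let $y^1,\dots,y^n$ be bounded paths for which the outputs $E^i$ on $(x,y^i)$ are pairwise distinct. Then*
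$$\sum_{i=1}^n\limsup_{t\to\infty}\frac{E_t^i}{x_t}\le1 .$$

A uniform constant is impossible even if we know the null distribution and can see the future. A delay of one step suffices.

**Proposition 2 (A single null).** *Let $n\ge2$, and let $J$ satisfy $P(J\ge t)=n^{-t}$ for $t=0,1,\dots$, with $J$ integer-valued. Put $Y_t=n^t\mathbf 1(J\ge t)$ and $X_t=Y_{t-1}$, which are test martingales in nested filtrations. Let $E$ be an e-process in any filtration on any extension of the probability space. If $E_t\ge c\,(X_t\vee Y_t)$ almost surely for $1\le t\le n$, then $c\le2/(n-1)$.*

The inputs here are at most $x=n^n$ up to time $n$, so the factor lost is at least of order $\log x/\log\log x$.

## 4 Characterizing adjust-then-combine

Rule (1) remembers its past output and ignores the values of the trailing inputs. For memoryless rules that respond to every input, the freedom to choose a filtration gives no advantage.

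**Theorem 3 (Strictly increasing rules).** *Let $K\ge2$. Let $F:[0,\infty)^K\to[0,\infty)$ be Borel and increasing, and strictly increasing in each argument on $[1,\infty)^K$. Put $E_t=F(\mathfrak e_t^1,\dots,\mathfrak e_t^K)$. The following are equivalent.*

*(a) Whenever each input is an e-process in its own filtration, $E$ is an e-process in some filtration.*

*(b) There are adjusters $\mathsf A_k$ and weights $\gamma_k\ge0$ summing to one such that*
$$F(x)\le\sum_{k=1}^K\gamma_k\mathsf A_k(x_k\vee1)\quad\text{for all }x.$$

*(c) Whenever each input is an e-process in its own filtration, $E$ is an e-process in every filtration to which the inputs are adapted.*

Some strictness is needed, since $F(x)=x_1$ satisfies (a) but not (b). In the proof, two inputs each send one share of a secret through the output. Neither share is informative alone, but together they name a time at which all the inputs peak.

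## 5 Discussion

**What does Theorem 1 give up?** It does not permit arbitrary use of the raw data in deciding when to stop. Theorem 2(c) shows that some restriction of this kind is necessary. Also, $w_t$ may be extremely small after a lead change. The gain at realistic sample sizes comes mainly from part (b), and the threshold $L$ keeps early fluctuations from counting as lead changes.

**When should ties be expected?** Symmetry produces them, for instance between runs of one conformal martingale with different seeds. Theorem 2 concerns rules that know only that their inputs are e-processes. It does not exclude gains from the structure of a particular null, or from knowing that the inputs are martingales.

**What is the exact cost for a known null?** For inputs bounded by $x$, the adjuster $u\mapsto(u\wedge x)/(1+\log x)$ loses a factor of order $\log x$. Proposition 2 matches this up to a factor of order $\log\log x$. We leave that gap open.

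## Appendix A: Proofs and additional lemmas

It suffices to consider stopping times $\tau\ge1$. A stopped value is taken to be zero on $\{\tau=\infty\}$. We identify a stopping time of a natural filtration with a nonanticipating function of the path, called a *stopping rule*.

To *cut* the inputs after $t$ is to replace them by zero at all later times. To *complete* a measure of mass at most one is to put the remaining mass on the inputs that vanish from time $1$.

### A.1 Proof of Theorem 1

Put $w(\varnothing)=\gamma$, and $w(v)=\varepsilon q(v)$ for nonempty words $v$. Then $\sum_vw(v)=\gamma+\varepsilon$.

For each $k$ and $v$, define a $\mathbb G^k$-adapted process $C^{k,v}$ as follows. If $v\neq\varnothing$, it begins with the word $v$. If $v=\varnothing$, it is zero at times $t\ge1$ before $a^k$ first reaches $L$. After this initial segment,
$$C^{k,v}_t=\lceil(w(v)\mathfrak e_t^k+\beta a_t^k)/K\rceil_\varepsilon .$$

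Give each time $t\ge\sigma$ the label $(k_t,v)$, where $v$ is the output before the latest lead change, or $\varnothing$ if there has been none. By (1),
$$\text{if }t\text{ has label }(k,v),\text{ then }E_s=C_s^{k,v}\text{ for }1\le s\le t.\tag{3}$$
For $v=\varnothing$, this uses that $\sigma$ is also the first time at which the first leader reaches $L$.

Let $\tau$ be a stopping time of the filtration generated by $\mathbb H=(\mathcal H_t)$ and $E$. For each word $u$ of length $t$, there is an event $H_u\in\mathcal H_t$ that agrees with $\{\tau=t\}$ on $\{(E_1,\dots,E_t)=u\}$. Define
$$\tau^{k,v}(\omega)=\inf\{t\ge1:\omega\in H_{(C_1^{k,v}(\omega),\dots,C_t^{k,v}(\omega))}\}.$$
There are countably many words and $\mathbb H\subseteq\mathbb G^k$, so this is a $\mathbb G^k$-stopping time. By (3), it equals $\tau$ whenever $\tau$ has label $(k,v)$. Hence
$$E_\tau\le\varepsilon+\frac\beta K\sum_ka_\tau^k+\frac1K\sum_{k,v}w(v)\,\mathfrak e^k_{\tau^{k,v}} .$$
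Since $\tau$ is an $\mathbb F$-stopping time, e-lifting gives $\mathbb E_Pa^k_\tau\le1$. Thus $\mathbb E_PE_\tau\le\varepsilon+\beta+(\gamma+\varepsilon)=1$.

Claims (a)–(c) follow from (1), because $w_t$ is positive and changes only at lead changes. ∎

### A.2 Three lemmas and the proof of Theorem 2

We work under the assumptions of Theorem 2. Put $r=\exp(\mu/2)$ and
$$R_t=\{X_t\ge rX_{t-1}^*\},\qquad D_t=R_t\cap\{X_t\ge t^2Y_t^*\}.$$
The first lemma turns validity under $\mathcal N$ into inequalities under $Q$. Conditioning on $X$ means conditioning on its entire path.

**Lemma 1 (Change of measure).** *Every combiner satisfies the following.*

*(i) $\mathbb E_Q[E_t/M_t^*]\le1$ for all $t$.*

*(ii) Let $h_t\ge0$ be functions of the inputs that vanish outside $D_t$ and satisfy $\mathbb E_Q[h_t\mid X]\le1$. Then every stopping rule $\tau$ for $E$ satisfies*
$$\sum_{t\ge1}\mathbb E_Q\Big[h_t\frac{E_t}{X_t}\mathbf 1(\tau=t)\Big]\le B:=\max\Big\{2,\frac r{r-1}\Big\}.$$

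*For a lifting combiner, (ii) holds for every stopping rule for $(X,Y,E)$.*

*Proof.* (i) Weight $Q$ by $1/M_t^*\le1$, cut after $t$, and complete. Under the resulting law $P$, we have $\mathbb E_P\sup_{s\ge1}M_s\le1$, so $P\in\mathcal N$. Cutting does not affect $E_t$, and therefore $\mathbb E_Q[E_t/M_t^*]\le\mathbb E_PE_t\le1$.

(ii) For each $t$, weight $Q$ by $h_t/(BX_t)$ and cut after $t$. Add these measures. By the definition of $D_t$,
$$\sum_t\mathbb E_Q\Big[\frac{h_tY_t^*}{BX_t}\Big]\le\frac1B\sum_tt^{-2}\le1 .$$
As $Y_t^*\ge1$, the sum has mass at most one and can be completed to a law $P$. The same display gives $\mathbb E_P\sup_{s\ge1}Y_s\le1$. Thus $Y$ is an e-process in the joint filtration.

For a stopping rule $\rho$ for $X$, conditioning on $X$ gives
$$\mathbb E_PX_\rho=\frac1B\sum_t\mathbb E_Q\Big[h_t\frac{X_\rho}{X_t}\mathbf 1(\rho\le t)\Big]\le\frac1B\,\mathbb E_Q\sum_{t\ge\rho}\frac{X_\rho}{X_t}\mathbf 1(R_t).$$
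The first nonzero term of the last sum is at most $1$. Each later nonzero term is at most $1/r$ times its predecessor. Hence $\mathbb E_PX_\rho\le1$, and $P\in\mathcal N$.

Cutting after $t$ changes neither $E_t$ nor $\{\tau=t\}$. The sum in (ii) is therefore at most $B\,\mathbb E_PE_\tau\le B$. ∎

For large $t$, put
$$n=\lfloor t/4\rfloor,\qquad b_t=3\log t,\qquad p_t=\big(b_t/(2\sqrt t)\big)^3 .$$
Note that $\sum_tp_t<\infty$. For a nonnegative path $V$, define
$$\pi_t(V)=(\log V_{in}-in\nu)_{i=1,2,3},$$
with $\log0=-\infty$. Below, $\|\cdot\|$ is the maximum norm.

**Lemma 2 (Conditional spread).** *There are a constant $C$ and events $\Omega_t$ determined by $X$, with $Q(\Omega_t)\to1$, such that for all large $t$ and every $z\in\mathbb R^3$,*
$$Q(\|\pi_t(Y)-z\|\le b_t\mid X)\le Cp_t\quad\text{on }\Omega_t .$$

*Proof.* Let $\mathcal L(\zeta,b)$ be the largest probability that $\zeta$ lies in a closed interval of length $b$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $\zeta_j$ and $0<\delta\le b$,
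$$\mathcal L\Big(\sum_j\zeta_j,b\Big)\le C_0\,\frac b\delta\Big(\sum_j\big(1-\mathcal L(\zeta_j,\delta)\big)\Big)^{-1/2},$$
where $C_0$ is an absolute constant.

Given $X$, the $\eta_j$ are independent. Let $g(\xi_j)$ be $1-\mathcal L(\eta_j,\delta)$, computed under the conditional law. That law is nondegenerate with positive probability, so $\bar g=\mathbb E_Qg(\xi_1)>0$ for some $\delta\in(0,1]$.

Let $\Omega_t$ be the event that $\sum_jg(\xi_j)\ge n\bar g/2$ over each of the blocks $(0,n]$, $(n,2n]$ and $(2n,3n]$. Its probability tends to one by the law of large numbers. On $\Omega_t$, each block sum of the $\eta_j$ falls in any given interval of length $2b_t$ with conditional probability $O(b_t/\sqrt t)$. Apply this bound to the three blocks in turn. ∎

Next, define
$$\Gamma_t=D_t\cap\Omega_t\cap\{\|\pi_t(Y)\|\le\sqrt t\}\cap\{M_{in}^*\le tY_{in}\text{ for }i=1,2,3\}$$
if $\mu=\nu$. If $\mu>\nu$, omit the last of the four events.

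**Lemma 3 (Signalling opportunities recur).** *Suppose that $\mu\ge\nu$. If $G$ is an event determined by the inputs and the seed, with $Q(G)>0$, then $\liminf_tQ(G\cap\Gamma_t)>0$.*

*Proof.* Let $\ell=\lfloor t^{1/4}\rfloor$ and $R_t'=\{X_t\ge rX_{t-j}\text{ for }1\le j\le\ell\}$, which contains $R_t$. By time reversal, both events have probability tending to
$$\theta=Q(X_j\ge r\text{ for all }j\ge1).$$
Thus $Q(R_t'\setminus R_t)\to0$. Moreover, $\theta>0$: we have $Q(\xi_1\ge\mu/2)>0$, and a walk with positive drift stays nonnegative with positive probability.

Let $\tilde X_u$ and $\tilde Y_u$ be the sums of $(\xi_j-\mu)/\sqrt t$ and $(\eta_j-\nu)/\sqrt t$ over $\ell<j\le u\wedge(t-\ell)$. Let $S_t$ be the event that
$$|\tilde X_u|<0.1\ \ (u=n,2n,3n,t),\qquad|\tilde Y_u-0.5|<0.1\ \ (u=n,2n,3n),\qquad|\tilde Y_t+0.5|<0.1 .$$
By the central limit theorem, these eight variables converge to the values of $(\sigma_1W,\ \sigma_2W+\sigma_3W')$ at times $\frac14,\frac12,\frac34,1$. Here $W$ and $W'$ are independent Brownian motions. We have $\sigma_3>0$, since $\eta_1$ is not an affine function of $\xi_1$. The open set defining $S_t$ therefore meets the support of the limit, so $\liminf_tQ(S_t)>0$.

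The events $R_t'$ and $S_t$ are independent, and they are jointly independent of the seed and the first $\ell$ steps. As $\ell\to\infty$, we can approximate $G$ in probability by events determined by the seed and those steps. Hence $\liminf_tQ(G\cap R_t'\cap S_t)>0$.

It remains to show that $Q((R_t'\cap S_t)\setminus\Gamma_t)\to0$. The omitted steps change $\tilde X_u$ and $\tilde Y_u$ by $o(1)$ in probability. This gives the required bound on $\|\pi_t(Y)\|$.

If $\mu>\nu$, the strong law gives $X_t\ge t^2Y_t^*$ for all large $t$.

If $\mu=\nu$, time reversal shows that $X_u^*/X_u$ and $Y_u^*/Y_u$ are bounded in probability. On $S_t$, outside an event of vanishing probability, we have $X_{in}\le Y_{in}$ for $i=1,2,3$ and $X_t\ge\exp(0.2\sqrt t)Y_t$. The remaining conditions follow. ∎

**Proof of Theorem 2.**

*Part (a).* Apply Theorem 1 with $a_t^1=\mathsf A_{\rm mix}(X_t^*)$ and $a^2_t=Y_t$. Almost surely, $t^{-1}\log a_t^1\to\mu>0$ and $t^{-1}\log a_t^2\to\nu$. So $\sigma<\infty$, and the faster input eventually leads and equals $M_t$. Theorem 1(c) applies.

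*Part (b).* By Lemma 1(i), Markov's inequality and the Borel–Cantelli lemma, almost surely $E_t\le t^2M_t^*$ for all large $t$. Suppose that (2) fails. After multiplying $(c_t)$ by a positive constant, we can find $t_0$ such that
$$G=\{c_tM_t\le E_t\le t^2M_t^*\text{ for all }t\ge t_0\}$$
has positive probability.

Choose $t_1\ge4t_0$ so that $\sum_{t\ge t_1}8p_t\le\frac12$, and so that Lemma 2 applies and $b_t\le\sqrt t$ for $t\ge t_1$. Put $T=\{t\ge t_1:c_t\ge t^{-2}\}$. Then $\sum_{t\in T}c_t=\infty$.

For $t\in T$, on $G\cap\Gamma_t$, monotonicity of $(c_t)$ gives
$$t^{-2}Y_{in}\le c_{in}M_{in}\le E_{in}\le t^2M_{in}^*\le t^3Y_{in}\qquad(i=1,2,3).$$
Therefore
$$\|\pi_t(E)-\pi_t(Y)\|\le b_t\quad\text{on }G\cap\Gamma_t.\tag{4}$$

Now draw a codebook $(Z_t)_{t\in T}$, independently of everything else. Its entries are independent, and $Z_t$ is uniform on $[-2\sqrt t,2\sqrt t]^3$. For each fixed codebook, define
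$$h_t=\frac{\mathbf 1(\Gamma_t)\,\mathbf 1(\|\pi_t(Y)-Z_t\|\le b_t)}{Cp_t},\qquad\tau=\inf\{t\in T:\|\pi_t(E)-Z_t\|\le2b_t\},$$
with $h_t=0$ for $t\notin T$. The time $\tau$ is a stopping rule for $E$. The functions $h_t$ do not involve the seed, and by Lemma 2 they satisfy the conditions of Lemma 1(ii).

Fix $t\in T$, fix inputs and a seed in $G\cap\Gamma_t$, and let only the codebook vary. The event $\|\pi_t(Y)-Z_t\|\le b_t$ has probability exactly $p_t$, and by (4) it forces $\tau\le t$. Independently of $Z_t$, the event $\tau<t$ has probability at most $\sum_{s\in T}8p_s\le\frac12$. So the average of $h_t\mathbf 1(\tau=t)$ over codebooks is at least $1/(2C)$.

Also, $E_t/X_t\ge c_t$ on $G$. Averaging Lemma 1(ii) over codebooks now yields
$$\sum_{t\in T}c_t\,Q(G\cap\Gamma_t)\le2BC.$$
By Lemma 3, the left side is infinite. This contradiction proves (b).

*Part (c).* Repeat the proof of (b), with $\pi_t(Y)$ in place of $\pi_t(E)$ in the definition of $\tau$. This stopping rule is allowed for a lifting combiner, and (4) is no longer needed.

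*Part (d).* Choose $t_0$ with $\sum_{s\ge t_0}c_s\le\frac12$, and set $E_t=\sum_{s=t_0}^tc_s(X_s+Y_s)$. Then $\mathbb E_P\sup_{t\ge1}E_t\le1$ for all $P\in\mathcal N$, and $E_t\ge c_tM_t$ for $t\ge t_0$. ∎

### A.3 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Choose a time $s$ by which every two of the outputs have differed. Take $s<t_1<\dots<t_n$ with $x_{t_1}\ge\sup_{i,t}y_t^i$, and put $x_{t_{n+1}}=\infty$. Give mass $1/x_{t_i}-1/x_{t_{i+1}}$ to the pair $(x,y^i)$ cut after $t_i$, and complete to a law $P$.

Then $\mathbb E_P\sup_{t\ge1}Y_t\le1$. A stopping rule for $X$ can collect a nonzero value only at the time $t$ at which it stops on the uncut path $x$. Since $P(X_t=x_t)\le1/x_t$, we have $P\in\mathcal N$.

Read $i$ from the first $s$ outputs and stop at $t_i$. This gives
$$\sum_i\Big(1-\frac{x_{t_i}}{x_{t_{i+1}}}\Big)\frac{E^i_{t_i}}{x_{t_i}}\le1 .$$
Finally, choose the $t_i$ successively so that the ratios $x_{t_i}/x_{t_{i+1}}$ are arbitrarily small and each $E^i_{t_i}/x_{t_i}$ approaches its limit superior. ∎

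**Proof of Proposition 2.** Assume that $c>0$, and let $\tau=\inf\{1\le t\le n:E_t<cn^t\}$. On $\{J=t-1\}$, we have $\tau\ge t$ and $E_t\ge cX_t=cn^{t-1}$. On that event, $\tau=t$ unless $E_t\ge cn^t$. By Markov's inequality, $P(E_t\ge cn^t)\le1/(cn^t)$. Thus
$$1\ge\mathbb E_PE_\tau\ge\sum_{t=1}^ncn^{t-1}\Big(\frac{1-1/n}{n^{t-1}}-\frac1{cn^t}\Big)=c(n-1)-1.\qquad∎$$

### A.4 Proof of Theorem 3

E-lifting gives (b) ⇒ (c), and (c) ⇒ (a) is immediate. Assume (a).

*Step 1: validity at simultaneous peaks.* Let $V$ be a finitely supported random vector in $[1,\infty)^K$, with $P(V_k\ge v)\le1/v$ for all $k$ and $v\ge1$. We show that $\mathbb EF(V)\le1$.

List the possible coordinate values as $v_1<\dots<v_n$, and write $V_k=v_{J_k}$. Fix an integer $N$ and put $\delta=n/N$. Let $\rho$ be uniform on $\{2N+n+1,\dots,3N+n\}$ and let $\kappa_1$ be uniform on $\{1,\dots,N\}$, with $V,\rho,\kappa_1$ independent. Define $\kappa_2\in\{1,\dots,N\}$ by $\kappa_1+\kappa_2\equiv\rho\pmod N$. Each $\kappa_i$ on its own is independent of $(V,\rho)$.

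With probability $\delta/(1+\delta)$, independently of these variables, all inputs vanish from time $1$. Otherwise they are *active* and behave as follows.

- Up to time $2N$ they equal $1$, except that $\mathfrak e^1_{\kappa_1}=\mathfrak e^2_{N+\kappa_2}=1+\delta$.
- Afterwards, input $k$ takes the values $v_1,\dots,v_{J_k}$ at times $\rho-J_k+1,\dots,\rho$, and is zero at all other times.

Consider a stopping rule for input $k$. Condition on the inputs being active and on the first $2N$ values of input $k$. This leaves the law of $(V,\rho)$ unchanged. If the rule stops by time $2N$, it collects at most $1+\delta$.

Otherwise, for each possible value $s$ of $\rho-J_k$, there is at most one level $v_{j(s)}$ at which the rule stops during the climb. There are at most $N+n$ such values $s$, and
$$v_{j(s)}\,P(\rho-J_k=s,\ J_k\ge j(s))\le v_{j(s)}\,P(J_k\ge j(s))/N\le1/N.$$
So the rule again collects at most $1+\delta$ in expectation. The inputs are active with probability $1/(1+\delta)$, so each is an e-process in its own filtration.

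When the inputs are active, the first $2N$ outputs exceed $F(1,\dots,1)$ exactly at times $\kappa_1$ and $N+\kappa_2$. They therefore reveal $\rho$, and $E_\rho=F(V)$. By (a), $\mathbb EF(V)\le1+\delta$. Let $N\to\infty$.

*Step 2: duality.* Let $I_m=\{1+i2^{-m}:0\le i\le4^m\}$. Let $\lambda_m$ be the law obtained by rounding down to $I_m$ a variable with density $x^{-2}$ on $[1,\infty)$. Step 1 applies to every coupling of $K$ copies of $\lambda_m$. Finite linear programming duality gives functions $\phi_k^m$ on $I_m$ with
$$F(x)\le\sum_k\phi_k^m(x_k)\ \text{ on }I_m^K,\qquad\sum_k\int\phi_k^m\,d\lambda_m\le1 .$$

Since $F\ge0$, the minima of the $\phi_k^m$ have a nonnegative sum. Adding constants that sum to zero thus makes every $\phi_k^m$ nonnegative. Replacing $\phi_k^m(x)$ by $\min_{x'\ge x}\phi_k^m(x')$ makes it increasing. Both inequalities are preserved, because $F$ is increasing.

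Extend each $\phi_k^m$ to $[1,\infty)$ by rounding down. Then $\sum_k\int_1^\infty\phi_k^m(x)x^{-2}dx\le1$, which implies $\phi_k^m(x)\le x$. Helly's selection theorem gives increasing pointwise limits $\phi_k$ along a subsequence. They satisfy the integral bound by Fatou's lemma, and their sum dominates $F$ at all dyadic points of $[1,\infty)^K$.

Pass to the right-continuous versions of the $\phi_k$. The integrals are unchanged, and monotonicity of $F$ gives $F(x)\le\sum_k\phi_k(x_k\vee1)$ everywhere. Add a nonnegative constant to $\phi_1$ so that the numbers $\gamma_k=\int_1^\infty\phi_k(x)x^{-2}dx$ sum to one. Set $\mathsf A_k=\phi_k/\gamma_k$ when $\gamma_k>0$. When $\gamma_k=0$, the function $\phi_k$ vanishes and any adjuster will do. This proves (b). ∎
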